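# Adaptive Federated Optimization at Every Degree of Adaptivity, and the $m^{-3/2}$ Error Floor of FedAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive server optimizers are widely used in federated learning, usually with a small adaptivity parameter $\tau$. The convergence theorems of Reddi et al. (2021) give a linear speedup only when $\tau$ is so large that the server hardly adapts. In this work, we analyze the same FedAdagrad and FedAdam updates, under no additional assumptions, for every $\tau>0$ and all learning rates. Both methods keep a linear speedup in the expected $\ell_1$ gradient norm for small $\tau$, and $1/\tau$ enters only through a logarithm. FedAdam also has an error floor, which we determine up to a factor $\log^2(e/(1-\beta_2))$. With $m$ clients, $K$ local steps, small $\tau$ and fixed $\beta_2$, the worst-case floor of the squared gradient norm has order $1/(m^{3/2}K)$. Variance-based arguments give only $1/(mK)$.

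## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly combining updates that clients compute on their own data. Reddi et al. (2021) proposed feeding the averaged update to an adaptive optimizer, which divides it coordinate-wise by $\sqrt{v_t}+\tau$. Here $v_t$ accumulates squared updates. For the resulting methods, FedAdagrad and FedAdam, they proved a nonconvex rate of $O(1/\sqrt{mKT})$ after $T$ rounds.

These guarantees say little about adaptivity itself. Their FedAdam theorem requires $\tau\ge 64\eta_lKG$, where $\eta_l$ is the client learning rate and $G$ bounds the gradients. The data then change the denominator by less than two percent. Their FedAdagrad theorem permits smaller $\tau$, but the bound then grows like $1/\tau$ and has no speedup in $m$.

The obstacle is that the update appears in both the numerator and the denominator, which biases the server step. We show that this bias is governed by the *asymmetry* of the update. Averaging over independent clients removes asymmetry faster than it removes noise. Averaging over local steps need not, because each local step depends on the earlier ones.

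**Main contributions**

- We prove convergence bounds for FedAdagrad and FedAdam for all $\tau$ and all client and server learning rates (Theorems 1 and 2).
- We show that the error floor of FedAdam decreases *superlinearly* in the number of clients.
- We prove a lower bound that matches the floor in $m$, $K$, $\tau$, the dimension, the variance and the gradient bound. It matches in $\beta_2$ up to a squared logarithm (Theorem 3).

**Related work** Later analyses of adaptive server methods include Tong et al. (2020) and Wang et al. (2022), whose bounds also depend polynomially on the offset in the denominator. Chezhegov et al. (2024) note that the conditions of Reddi et al. force $\eta_l$ to shrink with $\tau$. Wang et al. (2026) obtain a tuning-free linear speedup for a different method with a scalar step size.

In centralized optimization, Ward et al. (2020) and Défossez et al. (2022) obtain logarithmic dependence on the offset by comparing with a predictable denominator. Wang et al. (2023) add telescoping arguments for the accumulator. We use both ideas, and we measure stationarity in $\ell_1$ as do Bernstein et al. (2018) and Jiang et al. (2025). Jin et al. (2026) give sharp rates for Adam with $\beta_2=1-1/T$. For fixed $\beta_2$, nonconvex guarantees leave a residual controlled by the variance (Zaheer et al., 2018; Zhang et al., 2026), which is of order $1/(mK)$ in our setting. Our lower bound builds on the rare large gradients of Reddi et al. (2018); see also Kim (2026).

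Two works on asymmetry are closest to ours. Safaryan and Richtárik (2021) use the Berry–Esseen theorem to find a batch size at which a stochastic gradient more often than not has the correct sign. We borrow this use of normal approximation. Dereich et al. (2025) show that, on a class of strongly convex problems, Adam with batch size $m$ approaches the minimizer to within $O(1/m)$. This corresponds to a floor of order $m^{-2}$. We show that the exponent for general smooth objectives is $3/2$. To our knowledge, this is new even for $K=1$.

**Notation** Vector operations are coordinate-wise, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## 2 Federated Learning and Server Adaptivity

The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, where $F_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z)$. We assume $F_0:=f(x_0)-\inf f<\infty$. Stochastic gradients are unbiased and use independent samples.

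**Assumption 1 (Lipschitz Gradient).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** $\mathbb E[\nabla f_i(x,z)-\nabla F_i(x)]_j^2\le\sigma_j^2$ for all $i,j,x$.

**Assumption 3 (Bounded Gradients).** $|[\nabla f_i(x,z)]_j|\le G$ for all $i,j,x,z$.

These are the assumptions of Reddi et al., with their local variance condition read as an upper bound. We do not use their global variance parameter. We may assume $\sigma_j\le G$.

In round $t$, each client starts at $x^t_{i,0}=x_t$ and takes $K$ steps $x^t_{i,k+1}=x^t_{i,k}-\eta_lg^t_{i,k}$, where $g^t_{i,k}$ is a stochastic gradient of $F_i$ at $x^t_{i,k}$. The server computes
$$
\Delta_t=\frac1m\sum_i(x^t_{i,K}-x_t),\qquad x_{t+1}=x_t+\eta\frac{\Delta_t}{\sqrt{v_t}+\tau},
$$
where $v_{-1}=\tau^2$ and
$$
v_t=v_{t-1}+\Delta_t^2\quad\text{(FedAdagrad)},\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2\quad\text{(FedAdam)}.
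$$
As in the theorems of Reddi et al., all clients participate and there is no momentum.

## 3 Adaptive Federated Optimization for Every $\tau$

The effective offset $\varepsilon$ and the drift bound $\gamma$ are
$$
\varepsilon=\frac{\tau}{\eta_lK},\qquad \gamma=\eta_lKLG\sqrt d .
$$
With $\gamma'=\min\{\gamma,G\}$, define
$$
s_j=\frac{\sigma_j/\sqrt K+\gamma'}{\sqrt m},\qquad b_j=\frac{\sigma_j/\sqrt K+G/K+\gamma'}{m},\qquad \psi(y)=\frac{y^2}{y+\varepsilon}.
$$
The scale $s_j$ measures the noise in the averaged update, and $b_j$ measures its asymmetry. We bound
$$
\mathcal G_1=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_1,\qquad \mathcal G_2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2 .
$$

**Theorem 1.** *Under Assumptions 1 to 3, run FedAdagrad with any $\eta,\eta_l,\tau>0$. Then*
$$
\mathcal G_2\lesssim\Big(\frac G{\sqrt T}+\frac\varepsilon T\Big)\Psi+\gamma^2,\qquad 
\mathcal G_1^2\lesssim\frac{\Psi}{T}\Big(\Psi+d\varepsilon+\sqrt T\sum_js_j\Big)+d\gamma^2 .
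$$
*Here $N=\log(1+TG^2/\varepsilon^2)$, $Q_j=\min\{N,Ts_j^2/\varepsilon^2\}$, and*
$$
\Psi=\frac{F_0}\eta+\eta LQ+\frac{T\gamma^2}{\eta L+\varepsilon}+\sum_jQ_j\,\psi(\min\{s_j,b_j\}).
$$
*One may always take $Q=dN$. If $\eta L\le c\varepsilon$, one may take $Q=\sum_jQ_j$.*

Appendix A contains the proofs. The last term of $\Psi$ is at most $N\sum_j\min\{b_j,b_j^2/\varepsilon\}$. It replaces the term $(1+N)dG^2/\varepsilon$ in Theorem 1 of Reddi et al. Substituting specific parameters makes the speedup explicit.

**Corollary 1.** *Take any $0<\varepsilon\le\|\sigma\|_1\sqrt{T/(mK)}/d$. Let $\eta=\sqrt{F_0/(dLN)}$, $\eta_l\le\eta/(KG\sqrt{dT})$ and $\tau=\eta_lK\varepsilon$. Then FedAdagrad satisfies*
$$
\mathcal G_1^2\lesssim\frac{\Psi_0\|\sigma\|_1}{\sqrt{mKT}}+\frac{\Psi_0^2}T,\qquad \Psi_0=\sqrt{dLF_0N}+N\Big(\frac{\|\sigma\|_1}{m\sqrt K}+\frac{dG}{mK}\Big).
$$

**Analysis of FedAdam** Write $\lambda=1-\beta_2$ and $\theta_j=s_j^2/(s_j+\varepsilon)^2$.

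**Theorem 2.** *Under Assumptions 1 to 3, run FedAdam with any $\eta,\eta_l,\tau>0$ and $\beta_2\in[0,1)$ for $T\ge\lambda^{-1}\log(e+G^2/\varepsilon^2)$ rounds. Then*
$$
\mathcal G_2\lesssim(G+\varepsilon)\Psi+\gamma^2,\qquad \mathcal G_1^2\lesssim\Psi\Big(\Psi+d\varepsilon+\sum_js_j\Big)+d\gamma^2,
$$
*where*
$$
\Psi=\frac{F_0}{\eta T}+\eta LQ+\frac{\gamma^2}{\eta L+\varepsilon}+\min\{\Phi_1,\Phi_2\},
$$
$$
\Phi_1=\sum_j\theta_j\psi\big(\sqrt\lambda\min\{s_j,b_j\}\big),\qquad
\Phi_2=\sum_j\theta_j\psi\big(\min\{\sqrt\lambda s_j,\lambda b_j\}\big)+\frac d\lambda\Big(\eta L+\gamma+\frac GT\Big).
$$
*One may always take $Q=d$. If $\eta L\le c\varepsilon$, one may take $Q=\sum_j\theta_j$.*

**Corollary 2.** *In Theorem 2, let $\eta=\sqrt{F_0/(dLT)}$, $\eta_l\le\eta/(KG\sqrt d)$ and $d\varepsilon\le\|\sigma\|_1/\sqrt{mK}$. Then*
$$
\mathcal G_1^2\lesssim\|\sigma\|_1\sqrt{\frac{dLF_0}{mKT}}+\frac{dLF_0}T+\sqrt{1-\beta_2}\,\Big(\frac{\|\sigma\|_1^2}{m^{3/2}K}+\frac{dG\|\sigma\|_1}{(mK)^{3/2}}\Big).
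$$

This follows from $\gamma\le\eta L$ and $\Phi_1\le\sqrt\lambda\sum_j\min\{s_j,b_j\}$.

**A matching lower bound** Suppose that all $\sigma_j$ equal $\sigma\in(0,G]$, and set
$$
s=\frac\sigma{\sqrt{mK}},\qquad b=\frac\sigma{m\sqrt K}+\frac G{mK},\qquad B=\min\{\sqrt\lambda s,\lambda b\},\qquad\Lambda=\log\frac e\lambda .
$$

**Theorem 3.** *Fix $d\ge2$, $m,K\ge1$, $L>0$, $\beta_2\in(0,1)$ and any $\eta,\eta_l,\tau>0$. There are a convex $L$-smooth $f\ge0$ and a point $x_0$ with the following property. For every $T$, some sample losses with $F_1=\dots=F_m=f$ satisfy Assumptions 1 to 3 and make FedAdam obey*
$$
\min_{t<T}\|\nabla f(x_t)\|_1^2\gtrsim d^2\,\psi(B)\,\psi(s)/\Lambda^2
$$
*with probability at least $1/2$.*

For fixed $\varepsilon$, define the *error floor*
$$
\mathcal F=\limsup_{\eta,\eta_l\to0}\ \sup_{f,x_0}\ \limsup_{T\to\infty}\ \sup_{\text{clients}}\ \mathcal G_1^2 .
$$
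The inner supremum is over admissible clients with average objective $f$. Theorem 2 with $\Phi_2$, together with Theorem 3, gives the following.

**Corollary 3.** *For $d\ge2$ and $\beta_2\in(0,1)$,*
$$
d^2\psi(B)\psi(s)/\Lambda^2\ \lesssim\ \mathcal F\ \lesssim\ d^2\psi(B)\psi(s).
$$

**Discussion.**

(i) **Comparison of convergence rates.** Reddi et al. choose $\eta=\sqrt{mK}$, $\eta_l=1/(KL\sqrt T)$ and $\tau=G/L$. With these choices and large $T$, Theorems 1 and 2 recover $\mathcal G_2=O(1/\sqrt{mKT})+O(1/T)$. That regime has $\varepsilon=G\sqrt T$. Corollaries 1 and 2 allow $\varepsilon$ to be arbitrarily small.

(ii) **The role of $\tau$.** When $G\asymp\sigma$, we have $B\asymp\lambda\sigma/(m\sqrt K)$. Up to the factor $\Lambda^2$, the floor has three regimes.

| Effective offset | $\varepsilon\le B$ | $B\le\varepsilon\le s$ | $\varepsilon\ge s$ |
|---|---|---|---|
| $\mathcal F/d^2$ | $\dfrac{\lambda\sigma^2}{m^{3/2}K}$ | $\dfrac{\lambda^2\sigma^3}{m^{5/2}K^{3/2}\varepsilon}$ | $\dfrac{\lambda^2\sigma^4}{m^3K^2\varepsilon^2}$ |

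(iii) **Clients and local steps.** For a fixed budget $mK$, more clients lower the floor. The case $K=1$ includes RMSProp with batch size $m$. With the other parameters fixed and $\varepsilon\to0$, a batch size of order $\delta^{-4/3}$ is necessary and sufficient to guarantee gradient norm $\delta$. Variance-based bounds ask for order $\delta^{-2}$.

(iv) **Scope.** The speedup for small $\tau$ concerns $\mathcal G_1^2$, not $\mathcal G_2$. We bound client drift through $G$, so our lower-order drift term is coarser than that of Reddi et al. when clients are similar. We do not treat momentum or FedYogi. The upper bounds extend to sampled clients (Appendix A.2.1).

## 4 Conclusion

FedAdagrad and FedAdam admit a linear speedup even when the server is fully adaptive. For FedAdam the cost of adaptivity is an error floor, which is of order $1/(m^{3/2}K)$ for small $\tau$. The logarithmic gap in $1-\beta_2$ and the floor under server momentum remain open.

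## A Proof of results

### A.1 Main Challenges

There are three difficulties.

1. A client update is a martingale plus a random drift, and the two can cancel. We must bound its third moment by its *actual* variance, which may be tiny.
2. The variance can change abruptly between rounds. The normal approximation must therefore hold for every value of the accumulator.
3. Coordinates interact through the objective. A slightly biased coordinate can keep raising $f$ while a much noisier one lowers it slowly. This is the source of the exponent $3/2$.

### A.2 Proof of Theorem 1

We treat both methods together until the last step. Put $u_t=-\Delta_t/(\eta_lK)$ and $w_t=v_t/(\eta_lK)^2$. Then
$$
w_t=\beta w_{t-1}+\lambda u_t^2,\qquad\phi_t=\frac{u_t}{\sqrt{w_t}+\varepsilon},\qquad x_{t+1}=x_t-\eta\phi_t,\qquad w_{-1}=\varepsilon^2,
$$
where $(\beta,\lambda)=(1,1)$ for FedAdagrad and $(\beta,\lambda)=(\beta_2,1-\beta_2)$ for FedAdam. We have $|u_{t,j}|\le G$ and $|\phi_{t,j}|\le\lambda^{-1/2}$. Let $\mathbb E_t$ condition on the rounds before $t$, and let $\mu_t=\mathbb E_tu_t$. Throughout, $\xi$ is a standard normal variable.

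Call $U=\mu+\sum_iX_i$ a *$b$-sum* if the $X_i$ are independent and centered and
$$
\sum_i\mathbb E|X_i|^3\le b\nu^2,\qquad \nu^2=\operatorname{Var}U .
$$

**Lemma 1.** *We have $\|\mu_t-\nabla f(x_t)\|\le\gamma$. Given the past, $u_{t,j}$ is a $Cb_j$-sum with $\nu\le Cs_j$.*

*Proof.* Local iterates stay within $\eta_lKG\sqrt d$ of $x_t$. Hence $\|\nabla F_i(x^t_{i,k})-\nabla F_i(x_t)\|\le\gamma$, which gives the first claim.

Fix $i,j$ and condition on the past. Let $X$ be $\frac1K\sum_k[g^t_{i,k}]_j$ minus its mean, and let
$$
M_k=\frac1K\sum_{l<k}[g^t_{i,l}-\nabla F_i(x^t_{i,l})]_j .
$$
This martingale has increments bounded by $2G/K$, with conditional variances at most $\sigma_j^2/K^2$. Also $|X-M_K|\le r:=4\gamma'$. Thus $(\mathbb EX^2)^{1/2}\le\sigma_j/\sqrt K+r$.

Let $V(x)=(|x|-r)_+$. Then $V_k=V(M_k)$ is a submartingale with $V_0=0$. We have $0\le(V^2)''\le2$ and $(V^3)''=3V(V^2)''$. Write $\mathbb E^k$ for conditioning on the first $k$ local steps. Taylor's formula with integral remainder gives
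$$
\alpha_k:=\mathbb E^kV_{k+1}^2-V_k^2\in[0,\sigma_j^2/K^2],\qquad \mathbb E^kV_{k+1}^3-V_k^3\le3(V_k+2G/K)\alpha_k .
$$
The sum $\alpha=\sum_k\alpha_k$ satisfies $\alpha\le\sigma_j^2/K$ and $\mathbb E\alpha=\mathbb EV_K^2$. By the submartingale property and Cauchy–Schwarz,
$$
\mathbb E\sum_kV_k\alpha_k\le\mathbb E[V_K\alpha]\le\frac{\sigma_j}{\sqrt K}\mathbb EV_K^2 .
$$
Hence $\mathbb EV_K^3\le3(\sigma_j/\sqrt K+2G/K)\mathbb EV_K^2$.

Since $V_K\le|X|\le V_K+2r$, we have $|X|^3\le4rX^2+8V_K^3$. It follows that $\mathbb E|X|^3\lesssim mb_j\mathbb EX^2$. Averaging over the $m$ independent clients finishes the proof. ∎

In Appendices A.2 and A.3 we absorb this $C$ into $s_j$ and $b_j$. This changes the theorems only by constants.

For $a\ge0$, define
$$
h(y)=\frac1{\sqrt y+\varepsilon},\qquad S_u=\sqrt{a+\lambda u^2},\qquad\phi(u)=\phi_a(u)=\frac u{S_u+\varepsilon}.
$$

**Lemma 2.** *Let $U$ be a $b$-sum with mean $\mu$ and variance $\nu^2$. Put $\rho^2=\mathbb EU^2$, $S=S_\rho$, $D=S+\varepsilon$ and $\delta=h(a)-\mathbb Eh(a+\lambda U^2)$. Each of the following holds for some decomposition $\mathbb E\phi(U)=p\mu+e$ with $c/D\le p\le2/\varepsilon$:*

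*(i) $|e|\lesssim\sqrt\lambda\min\{\nu,b\}\,(\mathbb E\phi(U)^2)^{1/2}/D$;*

*(ii) $|e|\lesssim b\delta$ and $h(a)\lesssim p+\delta$.*

*Proof.* The case $\rho=0$ is trivial. Lemma 6 applied to $|u|^3$ gives $\mathbb E|U|^3\lesssim(\rho+b)\rho^2$.

*Part (i) when $\nu\le b$.* We have $\phi(U)-U/D=\phi(U)(S-S_U)/D$ and $|S-S_U|\le\sqrt\lambda\,|\rho-|U||$. Moreover, $\mathbb E(\rho-|U|)^2\le2\rho(\rho-|\mu|)\le2\nu^2$. So, for every $\nu$,
$$
|\mathbb E\phi(U)-\mu/D|\le\sqrt{2\lambda}\,\nu\,(\mathbb E\phi(U)^2)^{1/2}/D\le\sqrt2\,\nu/D. \tag{1}
$$
Take $p=1/D$.

*Part (ii) when $\rho\le b$.* Write $h(a)-h(a+\lambda u^2)=u^2k(|u|)$, where
$$
k(u)=\frac{\lambda h(a)}{(S_u+\varepsilon)(S_u+\sqrt a)}
$$
is decreasing. Chebyshev's association inequality under the probability measure $U^2d\mathbb P/\rho^2$ gives
$$
|\mathbb E\phi(U)-\mu h(a)|\le\mathbb E[|U|^3k(|U|)]\le\frac{\mathbb E|U|^3}{\rho^2}\,\delta\lesssim b\delta .
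$$
Take $p=h(a)$.

*Both parts in the remaining cases.* Now $\rho>b$, so $\mathbb E[U^2;|U|\le C\rho]\ge\rho^2/2$. Therefore
$$
\mathbb E\phi(U)^2\gtrsim\frac{\rho^2}{D^2},\qquad\delta\gtrsim h(a)\frac{\lambda\rho^2}{SD}\ge h(a)-\frac1D .
$$
Since $S\ge\sqrt\lambda\rho$ and $h(a)\ge1/D$, it suffices to find $p\in[c/D,2/\varepsilon]$ with
$$
|e|\lesssim\frac{b\lambda\rho^2}{SD^2}. \tag{2}
$$
If $|\mu|\ge2\nu$, then (1) allows $e=0$.

Otherwise $\rho\asymp\nu$. Define $p$ by $p\mu=\mathbb E\phi(\mu+\nu\xi)$, with $p=1/D$ if $\mu=0$. As $\phi$ is odd and $1/\varepsilon$-Lipschitz, $p\le1/\varepsilon$. For the lower bound, assume $\mu>0$ by symmetry, and let $n_\nu$ be the density of $\nu\xi$. Then
$$
p\mu=\int_0^\infty\phi(u)\,[n_\nu(u-\mu)-n_\nu(u+\mu)]\,du\gtrsim\mu/D .
$$
Indeed, the integrand is nonnegative, and on $[\nu,2\nu]$ its two factors are $\gtrsim\nu/D$ and $\gtrsim\mu/\nu^2$.

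Finally, Lemmas 5 and 6 give
$$
|e|\lesssim\begin{cases}
b\nu^2\|\phi'''\|_\infty\lesssim b\lambda\nu^2h(a)^2/\sqrt a,& a\ge\lambda\nu^2,\\
b\nu\|\phi''\|_\infty\lesssim b\nu\sqrt\lambda/\varepsilon^2,& a<\lambda\nu^2\le\varepsilon^2,\\
b\|\phi'\|_{L^1}/\nu\lesssim b/(\sqrt\lambda\nu),&\max\{a,\varepsilon^2\}<\lambda\nu^2 .
\end{cases}
$$
Each line is (2). ∎

**The descent inequality.** Let $\bar g_t=\nabla f(x_t)$ if $\varepsilon\ge\eta L$, and $\bar g_t=\mu_t$ otherwise. Put $\mathcal R=2\gamma^2/(\eta L+\varepsilon)$. In both cases $\|\bar g_t-\mu_t\|^2/\varepsilon\le\mathcal R$. Smoothness, with Young's inequality in the second case, gives
$$
\langle\bar g_t,\mathbb E_t\phi_t\rangle\le\frac{f(x_t)-\mathbb E_tf(x_{t+1})}\eta+2\eta L\,\mathbb E_t\|\phi_t\|^2+\mathcal R. \tag{3}
$$
Define $\ell_j(y)=\sqrt{y+(\varepsilon+s_j)^2}$ and
$$
D_{t,j}=\ell_j(\mathbb E_tw_{t,j}),\qquad A_j=\sum_{t<T}\mathbb E\frac{\mu_{t,j}^2}{D_{t,j}},\qquad P_j=\sum_{t<T}\mathbb E\phi_{t,j}^2,\qquad A=\sum_jA_j .
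$$

**Bounding the inner product.** Apply Lemma 2(i) with $U=u_{t,j}$ and $a=\beta w_{t-1,j}$. Then $\sqrt\lambda\nu+\varepsilon\le D\lesssim D_{t,j}$. For any real $g$,
$$
g(p\mu+e)=\tfrac p2(g^2+\mu^2)-\tfrac p2(g-\mu)^2+ge. \tag{4}
$$
Use $ge\ge-pg^2/2-e^2/(2p)$, and set $r_j=\sqrt\lambda\min\{s_j,b_j\}$. Since $\psi$ is increasing,
$$
\bar g_{t,j}\mathbb E_t\phi_{t,j}\ge c\frac{\mu_{t,j}^2}{D_{t,j}}-\frac{(\bar g_{t,j}-\mu_{t,j})^2}\varepsilon-C\psi(r_j)\mathbb E_t\phi_{t,j}^2. \tag{5}
$$
Summing (3) and (5) yields
$$
A\lesssim\frac{F_0}\eta+T\mathcal R+\sum_j(\eta L+\psi(r_j))P_j. \tag{6}
$$

**Bounding $P_j$.** For FedAdagrad, $\phi_{t,j}^2\le\min\{1,\log(w_{t,j}/w_{t-1,j})\}$, so $P_j\le\min\{T,N\}$.

For FedAdam, $P_j\le3T$. This is immediate if $\beta<1/2$. Otherwise put $y_t=w_{t,j}+\varepsilon^2$, so that
$$
\lambda\phi_{t,j}^2\le1-\beta y_{t-1}/y_t\le\log(y_t/y_{t-1})+2\lambda .
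$$
Summing and using the condition on $T$ gives the claim. For FedAdam we set $Q_j=T\theta_j$.

For both methods, Jensen's inequality gives $\mathbb E\phi(U)^2\le\rho^2/(S^2+\varepsilon^2)$. When $s_j\le\varepsilon$, this implies $P_j\lesssim Ts_j^2/\varepsilon^2+A_j/\varepsilon$. Consequently,
$$
P_j\lesssim Q_j+A_j/\varepsilon\ \text{ always},\qquad P_j\lesssim Q_j\ \text{ if }s_j>c\varepsilon. \tag{7}
$$

**Putting the pieces together.** If $s_j\le c\varepsilon$, then $\psi(r_j)\le c\varepsilon$. For small $c$, the term $\psi(r_j)A_j/\varepsilon$ can then be absorbed into the left side of (6). The same holds for $\eta LA_j/\varepsilon$ when $\eta L\le c\varepsilon$. Hence $A\lesssim\Psi$ for FedAdagrad. For FedAdam, $A\lesssim T\Psi$ with $\Phi_1$ in place of the minimum.

Cauchy–Schwarz and Lemma 1 give
$$
\mathcal G_2\lesssim\frac AT\sup_{t,j}D_{t,j}+\gamma^2,\qquad\mathcal G_1^2\lesssim\frac A{T^2}\sum_{t,j}\mathbb ED_{t,j}+d\gamma^2, \tag{8}
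$$
where the supremum is also over outcomes.

For FedAdagrad, $D_{t,j}\lesssim G\sqrt T+\varepsilon$. Let $\bar\ell(y)=\sqrt{y+(\varepsilon+s_j\sqrt T)^2}\ge\ell_j(y)$. Then
$$
\mathbb E_t\bar\ell(w_{t,j})\le\bar\ell(\mathbb E_tw_{t,j})\le\bar\ell(w_{t-1,j})+\frac{\mu_{t,j}^2}{D_{t,j}}+\frac{s_j}{\sqrt T}.
$$
Thus $\mathbb ED_{t,j}\lesssim\varepsilon+s_j\sqrt T+A_j$. Substituting into (8) proves Theorem 1. ∎

#### A.2.1 Limited Participation

Suppose each round draws $n$ clients uniformly with replacement, with fresh samples for each draw. Assume $\frac1m\sum_i[\nabla F_i-\nabla f]_j^2\le\sigma_{g,j}^2$, where we may take $\sigma_{g,j}\le G$. Given the past, $u_{t,j}$ is an average of $n$ independent variables bounded by $G$, and its mean is unchanged. So Lemma 1 holds with
$$
s_j=\frac{\sigma_j/\sqrt K+\sigma_{g,j}+\gamma'}{\sqrt n},\qquad b_j=\frac Gn .
$$
The proofs of Theorems 1 and 2 use only Lemma 1 and $s_j,b_j\lesssim G$. Both theorems therefore hold with these values.

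### A.3 Proof of Theorem 2

We fix a coordinate and omit its index until the last step.

**Bounding the accumulator.** The identity $\ell(y)-\ell(y')=(y-y')/(\ell(y)+\ell(y'))$ and Jensen's inequality give
$$
\mathbb E_t\ell(w_t)\le D_t\le\ell(w_{t-1})-\frac{\lambda w_{t-1}}{2\ell(w_{t-1})}+\lambda\Big(\frac{\mu_t^2}{D_t}+\psi(s)\Big).
$$
Summing, and using $\ell(\varepsilon^2)-\ell(0)\le\varepsilon$, we obtain
$$
\sum_{t<T}\mathbb E\frac{w_{t-1}}{\ell(w_{t-1})}\le2\big(A_j+T\psi(s)+\varepsilon/\lambda\big). \tag{9}
$$
Since $\ell(w)\le\varepsilon+s+w/\ell(w)$ and $T\ge1/\lambda$, it follows that $\sum_t\mathbb ED_t\lesssim A_j+T(\varepsilon+s)$. Also $D_t\lesssim G+\varepsilon$. By (8), it suffices to prove $A\lesssim T\Psi$.

Appendix A.2 proved this with $\Phi_1$. For $\Phi_2$, let $\lambda_0$ be a small absolute constant. If $\lambda>\lambda_0$ or $\lambda b>\sqrt\lambda s$, then $r_j\lesssim\min\{\sqrt\lambda s,\lambda b\}$, and we keep (5) for this coordinate. From now on assume $\lambda\le\lambda_0$ and $B:=\lambda b\le\sqrt\lambda s$.

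**Bounding the bias.** Let $\tilde h,\tilde\phi$ be $h,\phi$ with offset $\varepsilon+B$. Apply Lemma 2(ii) to them, with $a=\beta w_{t-1}$. This gives $p$ and $\delta$ with
$$
c/D_t\le p\le2/(\varepsilon+B),\qquad\tilde h(a)\lesssim p+\delta .
$$
We have $|\phi-\tilde\phi|\le B\tilde h(a)|\phi|$ and $B|\phi|\le b$. Therefore
$$
|\mathbb E_t\phi_t-p\mu_t|\lesssim b\delta+Bp\,\mathbb E_t|\phi_t| .
$$

Let $\delta_t^\circ=\tilde h(w_{t-1})-\mathbb E_t\tilde h(w_t)$, which may be negative, and let $\zeta_t=\sqrt{w_{t-1}}\,\tilde h(w_{t-1})\le1$. Then
$$
\delta-\delta_t^\circ=(1-\sqrt\beta)\,\zeta_t\tilde h(a)\le C\lambda\zeta_t(p+\delta).
$$
For small $\lambda_0$, this implies $\delta\le2\delta_t^\circ+C\lambda\zeta_tp$. Hence, for a fixed absolute constant $C_1$,
$$
|\mathbb E_t\phi_t-p\mu_t|\le C_1b\delta_t^\circ+CBp\,(\mathbb E_t|\phi_t|+\zeta_t).
$$
Insert this into (4). Young's inequality and $B^2p\le2\psi(B)$ give
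$$
\bar g_t\mathbb E_t\phi_t\ge c\frac{\mu_t^2}{D_t}-\frac{(\bar g_t-\mu_t)^2}\varepsilon-C\psi(B)(\mathbb E_t\phi_t^2+\zeta_t^2)-C_1b|\bar g_t|\delta_t^\circ. \tag{10}
$$

**Putting the pieces together.** We always have $\sum_t\mathbb E\zeta_t^2\le T$. If $s\le\varepsilon$, then $\zeta_t^2\lesssim w_{t-1}/(\varepsilon\ell(w_{t-1}))$, so (9) gives
$$
\sum_t\mathbb E\zeta_t^2\lesssim T\theta_j+A_j/\varepsilon+1/\lambda .
$$
These are the bounds (7) with an extra $1/\lambda$, which costs $\psi(B)/\lambda\le b\lesssim G$.

Since $0\le\tilde h\le1/(\lambda b)$, summation by parts gives
$$
b\sum_t\mathbb E[|\bar g_t|\delta_t^\circ]=b\,\mathbb E\sum_t|\bar g_t|\big(\tilde h(w_{t-1})-\tilde h(w_t)\big)\le\frac1\lambda\Big(G+\sum_{t\ge1}\mathbb E|\bar g_t-\bar g_{t-1}|\Big).
$$
As vectors, $\|\bar g_t-\bar g_{t-1}\|_1\le\sqrt d\,(\eta L\|\phi_{t-1}\|+2\gamma)$, and $\sum_jP_j\le3dT$. Summed over coordinates, the last display is therefore $\lesssim(d/\lambda)(G+T\eta L+T\gamma)$.

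Now sum (3), using (5) or (10) in each coordinate, and absorb the terms in $A_j$ as in Appendix A.2. This gives $A\lesssim T\Psi$ with $\Phi_2$. ∎

### A.4 Proof of Theorem 3

Here $s,b,B$ are as in Theorem 3, and $\theta=s^2/(s+\varepsilon)^2$. For a bounded variable $U$ with independent copies $U_1,U_2,\dots$, define its *speed* by
$$
\operatorname{sp}(U)=\mathbb E\phi_a(U),\qquad a=\lambda\sum_{k\ge1}\beta^kU_k^2 .
$$
Suppose the $u_{t,j}$ are independent copies of $U$. Then $\frac1T\sum_{t<T}\phi_{t,j}\to\operatorname{sp}(U)$ almost surely. This follows from the ergodic theorem, since the initial accumulator is forgotten geometrically.

We first construct a coordinate that moves uphill. Put $\kappa=B/(8\lambda)$.

**Lemma 3.** *Let $n$ be an integer with $n\kappa^2\ge s^2/64$. There is $q\in(0,1/24]$ with $nq\kappa^2\le s^2$ and the following property. If $J_1,\dots,J_n\in[0,1]$ are i.i.d. with $\mathbb EJ_i=q$ and $\mathbb P(J_i>0)\le2q$, then for some $\mu\in(0,s/2]$,*
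$$
U=\mu+\kappa\sum_i(J_i-q)\qquad\text{satisfies}\qquad-\mu\operatorname{sp}(U)\gtrsim\theta\psi(B)/\Lambda^2 .
$$

*Proof.* Let $\omega=\min\{\varepsilon,s\}$. Fix a small constant $c_0$, and then a large constant $C_0$. Choose $q$ through $\nu^2:=nq\kappa^2$ as follows:

- (a) if $\omega\le\sqrt\lambda\kappa$, let $\nu^2=c_0\lambda\kappa^2/\Lambda$;
- (b) if $\sqrt\lambda\kappa<\omega\le C_0\kappa$, let $\nu^2=c_0\omega^2/C_0^2$;
- (c) if $\omega>C_0\kappa$, let $\nu^2=c_0\omega^2$.

In every case $\nu^2\le c_0s^2$ and $q\le64c_0$. We will choose $\mu\le\nu$. Then $\mathbb EU^2\le2\nu^2$, and so
$$
\mathbb P(a\le4\nu^2)\ge1/2. \tag{11}
$$
In (b) and (c) it suffices to prove $-\mu\operatorname{sp}(U)\gtrsim\lambda^2\kappa^2\omega^2/\varepsilon^3$, because $\theta\le\omega^2/\varepsilon^2$ and $\psi(B)\le B^2/\varepsilon$.

*Cases (a) and (b).* Here $\pi:=nq\le c_0$. Let $Y=\kappa\sum_iJ_i$ and $M=\mathbb EY=\pi\kappa\le\nu$. For $\mu\le M/2$, write $U=Y-y$ with $y=M-\mu$. Since $\mathbb P(Y>0)\le2\pi$, we have $\mathbb E[Y;Y\ge\kappa/4]\ge M/2$.

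Fix $a$, and put
$$
H(a)=\frac1{S_y+\varepsilon},\qquad\Theta(a)=\frac{\lambda\kappa^2}{S_\kappa(S_\kappa+\varepsilon)}\le1 .
$$
Consider the difference
$$
\phi(U)-UH=UH\,\frac{S_y-S_U}{S_U+\varepsilon}.
$$
Since $U\ge-y$, it is nonpositive unless $0<U<y$. That event has probability at most $2\pi$. On it, the difference is at most $\phi(y)H\lambda y^2/S_y\le MH\Theta$. On $\{Y\ge\kappa/4\}$, we have $U\ge Y/2\ge\kappa/8\ge4y$, so the difference is at most $-cYH\Theta$. For small $c_0$, we conclude that
$$
\mathbb E[\phi_a(U)\mid a]\le H(a)\big(\mu-c_1M\Theta(a)\big)
$$
with an absolute constant $c_1\le1$.

Choose $\mu=c_1M\Theta(4\nu^2)/4$. Both $H$ and $\Theta$ decrease in $a$, so they are positively correlated. With (11), this gives
$$
-\mu\operatorname{sp}(U)\ge\mu^2\,\mathbb EH(a).
$$

In case (b), $S_\kappa\lesssim\omega\le\varepsilon$ when $a\le4\nu^2$, and $M\asymp\omega^2/\kappa$. Thus $\mu\gtrsim\lambda\kappa\omega/\varepsilon$ and $\mathbb EH\gtrsim1/\varepsilon$, as required.

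In case (a), $\varepsilon=\omega\le\sqrt\lambda\kappa$, because $\sqrt\lambda\kappa<s$. Hence $\Theta(4\nu^2)\asymp1$ and $\mu\asymp M\asymp B/\Lambda$. With probability at least $3/4$, we have $U_k=-y$ for all $k\le1/(8\pi)$. The remaining terms of $a$ have mean at most
$$
2\nu^2e^{-\lambda/(8\pi)}\le2M^2\,\frac{\Lambda e^\Lambda}{c_0}\,e^{-\Lambda/(8c_0)}\le2M^2
$$
for small $c_0$. So $a\le9M^2$ with probability at least $1/2$. This gives $\mu^2\mathbb EH\gtrsim M^2/(M+\varepsilon)\gtrsim\psi(B)/\Lambda^2$.

*Case (c).* Hölder's inequality gives $\mathbb EJ_i^2\ge q/2$ and $\mathbb EJ_i^3\ge q/4$. Thus $Z=U-\mu$ has standard deviation $\nu_0\in[\nu/2,\nu]$, and $\mathbb EZ^3\ge\kappa\nu^2/8$.

Fix $a>0$ and let $\Gamma=\lambda/(S_{\nu_0}(S_{\nu_0}+\varepsilon)^2)$. For $r\in[\nu_0,2\nu_0]$, Gaussian integration by parts and $\mathbb E[\xi^2(\xi^2-3)]=0$ give
$$
\mathbb E\phi'''(r\xi)=r^{-2}\,\mathbb E\Big[\xi^2(\xi^2-3)\big(h(a+\lambda r^2\xi^2)-h(a+3\lambda r^2)\big)\Big]\le-c\Gamma. \tag{12}
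$$
For the inequality, note that the integrand is nonpositive and restrict to $1/2\le|\xi|\le1$.

If $a\ge\lambda\nu_0^2$, Lemma 5 gives $\|\phi^{(4)}\|_\infty\lesssim\Gamma/\nu_0$. By (12) and (13),
$$
\mathbb E\phi(Z)\le-\kappa\nu_0^2\Gamma\,(c-C\kappa/\nu_0).
$$

If $a<\lambda\nu_0^2$, then $\|\phi''\|_\infty\lesssim\nu_0\Gamma$, because $\nu_0\le\varepsilon$. Let $\vartheta=(\kappa/\nu_0)^{1/3}$ and $\chi(u)=\mathbb E\phi(u+\vartheta\nu_0\xi)$. This function is odd, and
$$
\|(\phi-\chi)'\|_\infty\lesssim\vartheta\nu_0^2\Gamma,\qquad\|\chi^{(4)}\|_\infty\lesssim\Gamma/(\vartheta^2\nu_0).
$$
Apply the Lipschitz bound of Lemma 6 to $\phi-\chi$. Apply (13) to $\chi$, using (12) with $r=\nu_0\sqrt{1+\vartheta^2}$. The result is $\mathbb E\phi(Z)\le-\kappa\nu_0^2\Gamma(c-C\vartheta)$.

For large $C_0$, we therefore have $\mathbb E\phi_a(Z)\le-c\kappa\nu_0^2\Gamma$ for every $a>0$. By (11) and the Lipschitz property of $\phi$,
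$$
\operatorname{sp}(U)\le\mu/\varepsilon-c_2\lambda\kappa\nu/\varepsilon^2
$$
for an absolute constant $c_2\le1$. The choice $\mu=c_2\lambda\kappa\nu/(2\varepsilon)\le\nu$ completes the proof. ∎

Next we construct a coordinate that descends slowly.

**Lemma 4.** *Let $Z$ be the average of $mK$ independent uniform variables on $[-\sigma/2,\sigma/2]$. If $0<g\le s$, then $\operatorname{sp}(g+Z)\lesssim g/(s+\varepsilon)$.*

*Proof.* The variable $Z$ is symmetric and log-concave, with variance $s^2/12$. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). For fixed $a$, Lemma 5 then gives
$$
\mathbb E\phi_a(g+Z)=\int_0^g\mathbb E\phi_a'(x+Z)\,dx\le g\min\Big\{h(a),\frac C{\sqrt\lambda s}\Big\}.
$$
This suffices if $\lambda\ge1/2$. Otherwise $\mathbb Ea\ge s^2/24$ and $\operatorname{Var}a\lesssim\lambda s^4$, so $\mathbb P(a<s^2/48)\lesssim\lambda$. The speed is then $\lesssim g/s$, and it is always at most $g/\varepsilon$. ∎

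**Realizing the uphill coordinate.** For now let the objective be linear, with slope $\mu$ in this coordinate, and let $x_0=0$. In both cases below, $n\kappa^2\ge s^2/64$.

*If $\sigma\sqrt K<G$,* take $n=mK$. Each local gradient receives independent noise $mK\kappa(J-q)$, with $J\sim\mathrm{Bernoulli}(q)$. This noise is bounded by $G/4$, and its variance is at most $m^2K^2\kappa^2q\le\sigma^2$. The coordinate of $u_t$ has the law in Lemma 3.

*If $\sigma\sqrt K\ge G$,* take $n=m$, $I=\lfloor\sqrt K\rfloor$ and $\alpha=mK\kappa/I\le\sigma/2$. In each round, each client runs a martingale on $[0,I]$ from $W_0=qI$. A non-integer value is rounded without bias to a neighboring integer. From an integer, the process is a simple random walk absorbed at $0$ and $I$. The noise at local step $k$ is $\alpha(W_{k+1}-W_k)$.

Let $J=W_K/I$, which has mean $q$. Absorption at $I$ has probability $q$. The expected number of $\pm1$ steps before absorption is at most $qI^2\le qK$. If $W_K$ is not absorbed, that number is at least $K$. By Markov's inequality, $\mathbb P(J>0)\le2q$. The coordinate of $u_t$ again has the law in Lemma 3.

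In this second case we must check that the noise law is a function of the current position. Keep $\mu,q$ fixed and regard $\alpha$ as a real variable. There are countably many finite histories of the walks. After each, the client's coordinate equals
$$
X(\alpha)-\eta_l\big(k\mu+\alpha(W_k-qI)\big),
$$
where $X(\alpha)$ is the server's coordinate. The function $X$ is real analytic because $w_t\ge\beta^{t+1}\varepsilon^2>0$. It is bounded because $|\phi_t|\le\lambda^{-1/2}$.

For two histories with different current values of $W$, the difference of positions is therefore analytic and unbounded in $\alpha$. It has countably many zeros. Hence, for all but countably many $\alpha$, the position determines $W_k$. The speed is continuous in $\alpha$, so we may decrease $\alpha$ slightly to such a value and keep the conclusion of Lemma 3.

In $T$ rounds only finitely many positions are reachable. At each one, realize the prescribed noise as a function of a uniform sample. Interpolate linearly between these positions, and extend by constants. The resulting noise is centered, continuous in the position, and bounded by $\sigma/2$. Adding its antiderivative to the sample loss realizes it as gradient noise.

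**Putting the pieces together.** Use $\lceil d/2\rceil$ independent uphill coordinates. Give each of the remaining coordinates, of which there are at least $d/3$, uniform noise on $[-\sigma/2,\sigma/2]$ and slope $g$, where
$$
g^2=c\,\theta\psi(B)(s+\varepsilon)/\Lambda^2=c\,\psi(B)\psi(s)/\Lambda^2 .
$$
Let $\mathbf g$ be the vector of slopes. For small $c$, we have $g\le s/2$. Lemmas 3 and 4 then show that the slope-weighted sum of the speeds is negative. So for the linear objective $\langle\mathbf g,x\rangle$, we have $\langle\mathbf g,x_t\rangle\to+\infty$ almost surely.

Local iterates stay within a bounded distance of the server iterates. There is thus an $R$, independent of $T$, such that with probability at least $1/2$ all iterates remain in the half-space $\{\langle\mathbf g,x\rangle\ge-R\}$. Define
$$
f(x)=\int_{-\infty}^{\langle\mathbf g,x\rangle+R}\min\Big\{1,\big(1+Lr/\|\mathbf g\|^2\big)_+\Big\}\,dr .
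$$
This function is nonnegative, convex and $L$-smooth, and its gradient equals $\mathbf g$ on the half-space. Give it the same noise. Slopes and noise are each bounded by $G/2$, so Assumptions 1 to 3 hold.

On the event above, the run on $f$ coincides with the linear run. Hence $\|\nabla f(x_t)\|_1\ge dg/3$ for all $t<T$. ∎

### A.5 Auxiliary Lemmas

Below, the sup norm of a derivative may be read as the Lipschitz constant of the preceding derivative.

**Lemma 5.** *The function $\phi$ is odd, $0<\phi'\le h(a)$, and $\|\phi'\|_{L^1}=2/\sqrt\lambda$. For $a>0$ and $n=1,2,3$,*
$$
\|\phi^{(n+1)}\|_\infty\lesssim\lambda^{n/2}a^{(1-n)/2}h(a)^2 .
$$
*The bound for $n=1$ also holds at $a=0$.*

*Proof.* We have $\phi'(u)=k(S_u)$ with $k(S)=(\varepsilon+a/S)/(S+\varepsilon)^2$, and $\phi(\pm\infty)=\pm\lambda^{-1/2}$. For $S\ge\sqrt a$ and $1\le n\le3$, differentiation gives
$$
|k^{(n)}(S)|\lesssim S^{1-n}(S+\varepsilon)^{-2},\qquad|\partial_u^nS_u|\lesssim\lambda^{n/2}S_u^{1-n}.
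$$
The chain rule gives the claim. The case $a=0$ follows by taking a limit. ∎

**Lemma 6.** *If $U$ is a $b$-sum with mean $\mu$ and variance $\nu^2>0$, then*
$$
|\mathbb E\chi(U)-\mathbb E\chi(\mu+\nu\xi)|\lesssim b\min\big\{\|\chi'\|_{L^1}/\nu,\ \|\chi'\|_\infty,\ \nu\|\chi''\|_\infty,\ \nu^2\|\chi'''\|_\infty\big\}.
$$
*If $Z=\sum_iX_i$ has variance $\nu^2$ and independent centered summands with $|X_i|\le\kappa$, then*
$$
\Big|\mathbb E\chi(Z)-\mathbb E\chi(\nu\xi)-\tfrac16\mathbb E[Z^3]\,\mathbb E\chi'''(\nu\xi)\Big|\lesssim\kappa^2\nu^2\|\chi^{(4)}\|_\infty. \tag{13}
$$

*Proof.* We use the Berry–Esseen theorem and its $L^1$ version for independent summands (Chen et al., 2011, Chapters 3 and 4). They state that the distribution functions of $(U-\mu)/\nu$ and $\xi$ differ by at most $C\sum_i\mathbb E|X_i|^3/\nu^3$, both in $L^\infty$ and in $L^1$. Integration by parts gives the first two bounds.

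For the fourth, follow Lindeberg: replace the $X_i$ one at a time by centered normals of equal variance, and expand to second order. For the third, put $\chi_1=\mathbb E\chi(\cdot+\nu\xi)$. Apply the fourth bound to $\chi_1$ and the second to $\chi-\chi_1$.

For (13), expand each replacement to third order. Let $Z_i$ be the sum of the other variables at the $i$-th replacement. That replacement contributes
$$
\tfrac16\mathbb E[X_i^3]\,\mathbb E\chi'''(Z_i)+O\big(\kappa^2\,\mathbb E[X_i^2]\,\|\chi^{(4)}\|_\infty\big).
$$
The variable $Z_i+X_i$ is a $C\kappa$-sum with variance $\nu^2$, and $|X_i|\le\kappa$. The second bound therefore gives $\mathbb E\chi'''(Z_i)=\mathbb E\chi'''(\nu\xi)+O(\kappa\|\chi^{(4)}\|_\infty)$. Sum over $i$, using $\sum_i\mathbb EX_i^3=\mathbb EZ^3$ and $\sum_i|\mathbb EX_i^3|\le\kappa\nu^2$. ∎
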